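# Preconditioned exponentials of Hermitian Toeplitz matrices can have quadratically many outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of outlying eigenvalues of the preconditioned matrix exponential $e^{tA_n[f]}$ depends on $t$, where $A_n[f]$ is the Toeplitz matrix generated by a real function $f$ and $n$ is large in terms of $t$. For non-constant analytic $f$, the best circulant preconditioners leave order $t$ outliers. We show that there is a $C^\infty$ function $f$, arbitrarily close to $\cos\theta$, for which every Hermitian positive definite Toeplitz preconditioner leaves at least $ct^2$ eigenvalues outside $[e^{-ct},e^{ct}]$ for an unbounded set of $t$, and at least $ct^2/(\log\log t)^2$ for all large $t$. Conversely, the exponential of the optimal circulant leaves $O(t^2)$ outliers whenever $f$ is Hölder continuous with exponent $\alpha>1/2$. On the Hölder ball of any exponent $\alpha\in(0,1]$ other than $1/2$, the worst case has exact order $t^{\max(2,1/\alpha)}$.

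*Keywords:* Toeplitz matrices, matrix exponential, circulant preconditioners, lower bounds

*MSC:* 65F08, 15A16, 15B05, 47B35

## 1. Introduction

Prompted by [1], where Hon proved that $e^{c_n[f]}$ clusters the spectrum of $e^{A_n[f]}$, we ask how many eigenvalues have to remain outside the cluster. Here $A_n[f]$ is the Toeplitz matrix generated by a continuous function $f$, and $c_n[f]$ is its optimal circulant preconditioner [2]. Applied to $tf$, Corollary 4.3 of [1] gives, for all large $n$,
$$
(e^{tc_n[f]})^{-1}e^{tA_n[f]}=I_n+R_n+E_n,\qquad \|E_n\|_2\le\epsilon, \tag{1}
$$
with $\operatorname{rank}R_n$ bounded independently of $n$.

The parameter $t$ is the time variable when such exponentials arise from evolution equations with shift-invariant kernels [3]. The proof in [1] requires a trigonometric approximation of $f$ whose error is exponentially small in $t$. On a Hölder class it therefore yields a rank that is exponential in $t$.

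Optimal preconditioners for functions of matrices were proposed in [4]. The clustering result of [1] was extended to analytic matrix functions in [5], and to Strang's and superoptimal circulants in [6]. These results do not address the dependence on $t$. Low rank structure of Toeplitz exponentials was studied in [3, 7]. For a real spectrum, the displacement rank bounds of [3] are independent of $t$, but they measure the error relative to $\|e^{tA_n[f]}\|_2$, which is too coarse for preconditioning. The classical negative results for circulants concern growth in $n$, caused by jumps [8], zeros [9] or several levels [10]. We know of no earlier lower bound on the number of outliers in terms of $t$.

In this work $f$ is real, $n$ is sufficiently large in terms of $f$ and $t$, and an *outlier* is an eigenvalue outside a fixed interval $[1/\rho,\rho]$ with $\rho>1$. We prove the following.

- For non-constant analytic $f$, the preconditioner $e^{tc_n[f]}$ leaves order $t$ outliers, and no Hermitian positive definite (HPD) circulant gives a smaller order (Theorems 4.2 and 4.5).
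- An arbitrarily small $C^\infty$ perturbation of $\cos\theta$ forces $ct^2$ outliers for an unbounded set of $t$, and $ct^2/(\log\log t)^2$ for all large $t$. This holds for every HPD Toeplitz preconditioner, circulant or not, and the outliers are exponentially far from $1$ (Theorem 4.3).
- The rank in (1) can be taken $O(t^2)$ for every $f$ with Hölder exponent $\alpha>1/2$ (Theorem 4.1). For $\alpha\ne1/2$, the worst case over the Hölder ball has exact order $t^{\max(2,1/\alpha)}$, both for $e^{tc_n[f]}$ and for the best HPD Toeplitz preconditioner (Corollary 4.4).

Thus the worst-case exponent stays equal to $2$ all the way from Hölder exponents above $1/2$ to $C^\infty$. This effect comes from the matrix function: for smooth $f$, the Toeplitz matrix $A_n[e^{tf}]$ has only $O(t)$ outliers with the same preconditioner (Section 5).

Two tools come from elsewhere. One is the resolvent formula underlying Rosenblum's spectral theory of Toeplitz operators [11, 12]. The other is the discovery of Diederich and Fornæss [13] that a smooth curve in $\mathbb C^2$ need not be pluripolar; see also [14, 15]. We prove the quantitative version that we need.

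Section 2 reduces the problem to infinite matrices. Section 3 collects lemmas on singular values. The main results are in Section 4, and Section 5 treats related matrices.

## 2. Reduction to Toeplitz and Laurent operators

Let $f$ be real, continuous and $2\pi$-periodic, with Fourier coefficients $a_k$. Then $A_n[f]=(a_{j-k})_{j,k=0}^{n-1}$, and $c_n[f]$ is the circulant whose first column has the entries $((n-k)a_k+ka_{k-n})/n$. Both have norm at most $\|f\|_\infty$.

For $0<\alpha\le1$, the *Hölder ball* $\mathcal B^\alpha$ consists of those $f$ with $|f(x)-f(y)|\le|x-y|^\alpha$. For $s\ge1$, the *Gevrey class* $\mathcal G^s$ consists of those $f$ for which
$$
\|f\|_{s,b}=\sum_k|a_k|e^{b|k|^{1/s}}<\infty\quad\text{for some }b>0 .
$$
Equivalently, $\|f^{(j)}\|_\infty\le C^{j+1}j!^s$ for all $j$. In particular, $\mathcal G^1$ is the class of real analytic functions.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\mathcal N(X;\rho)$ for the number of eigenvalues of $X$ outside $[1/\rho,\rho]$. The positive constants $c$ and $C$ may change from line to line and never depend on $t$ or $n$.

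Suppose that $C_n$ is a nonsingular circulant and $C_n^{-1}e^{tA_n[f]}=I_n+R_n+E_n$ with $\|E_n\|_2\le\epsilon<1$. At most $2\operatorname{rank}R_n$ singular values of this matrix lie outside $[1-\epsilon,1+\epsilon]$. Hence
$$
\mathcal N\big((C_nC_n^*)^{-1}e^{2tA_n[f]};(1-\epsilon)^{-2}\big)\le2\operatorname{rank}R_n. \tag{2}
$$
Upper bounds on the rank therefore bound the number of outliers. Since $C_nC_n^*$ is an HPD circulant, lower bounds on the number of outliers also bound the rank for every nonsingular circulant.

We identify $\ell^2(\mathbb Z)$ with $L^2$ of the unit circle. Let $P$ be the projection onto the Hardy space $\mathbb H^2$, which corresponds to the indices $j\ge0$, and let $P_M$ be the projection onto the indices $0\le j<M$. Let $L$ be multiplication by $f$, and put
$$
T=PL|_{\mathbb H^2},\qquad B=PLP+(I-P)L(I-P).
$$
We denote the spectral projections of a self-adjoint operator $Y$ by $\Pi_Y(\cdot)$, and multiplication by the indicator of a set $J$ by $\chi_J$.

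Let $f\in\mathcal G^s$. Each of $Y=L,B,T,A_n[f]$ has the form $\sum_ka_kZ_k$. Here $Z_k$ sends the unit vector $e_j$ to $e_{j+k}$, or to $0$ if this step leaves the index set or, for $B$, passes between negative and non-negative indices. Reading indices modulo $n$ gives a circulant $S_n=\sum_ka_kZ_k$ of the same form. For these five choices of $Y$, define
$$
[e^{\tau Y}]_M=\sum_{r\ge0}\frac{\tau^r}{r!}\sum_{|k_1|+\dots+|k_r|\le M}a_{k_1}\cdots a_{k_r}Z_{k_1}\cdots Z_{k_r}.
$$
This matrix has bandwidth $M$, and a boundary affects only the entries whose row and column are both within distance $M$ of it. For example, $[e^{\tau B}]_M-[e^{\tau L}]_M$ is supported in $[-M,M)^2$.

**Lemma 2.1.** *If $f\in\mathcal G^s$, then $\|e^{\tau Y}-[e^{\tau Y}]_M\|\le\exp(|\tau|\,\|f\|_{s,b}-bM^{1/s})$.*

*Proof.* Every omitted term has $\sum_j|k_j|^{1/s}\ge M^{1/s}$, and $\|Z_k\|\le1$. ∎

The next two lemmas transfer upper and lower bounds to finite matrices. The first uses the corner structure that is also exploited in [1].

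**Lemma 2.2.** *Let $f$ be real and continuous. Suppose that $e^{-tL}e^{tB}=I+R+E$ with $\|E\|<\epsilon$. Then (1) holds with $\operatorname{rank}R_n\le\operatorname{rank}R$ for all large $n$.*

*Proof.* For fixed $t$, both products of exponentials are continuous in $f$ in the supremum norm, uniformly in $n$. We may therefore assume that $f$ is a trigonometric polynomial. Then $\|c_n[f]-S_n\|_2\to0$.

By Lemma 2.1, the operators $e^{-tS_n}e^{tA_n[f]}-I_n$ and $e^{-tL}e^{tB}-I$ are approximated arbitrarily well, uniformly in $n$, by
$$
[e^{-tS_n}]_M\big([e^{tA_n[f]}]_M-[e^{tS_n}]_M\big)\quad\text{and}\quad[e^{-tL}]_M\big([e^{tB}]_M-[e^{tL}]_M\big).
$$
The second matrix is supported in $[-2M,2M)^2$. For $n>8M$ the first has the same non-zero entries, with indices read modulo $n$. The result follows. ∎

**Lemma 2.3.** *Let $f\in\mathcal G^s$ and $t,\rho\ge1$. Suppose that*
$$
\langle e^{tL}y,y\rangle\ge4\rho^2\langle e^{tT}y,y\rangle
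$$
*for all $y$ in an $N$-dimensional subspace of $\mathbb H^2$. Then $\mathcal N(H_n^{-1}e^{tA_n[f]};\rho)\ge N$ for all $n\ge C(f,s)t^s$ and all HPD Toeplitz matrices $H_n$.*

*Proof.* Put $M=\lceil C_0t^s\rceil$. For $y$ in the subspace, let
$$
y'=[e^{-tT/2}]_MP_{2M}e^{tT/2}y,
$$
which is supported in $[0,3M)$. Normalise $y$ by $\|e^{tT/2}y\|=1$. We write $\approx$ for equality up to an error of at most $C\exp(Ct\|f\|_{s,b}-bM^{1/s})$, where $C$ is absolute. Choose $C_0$ so that all the errors below add up to less than $1$.

Lemma 2.1 and the bandwidth give $P_My'\approx P_My$ and $e^{tT/2}y'\approx P_{2M}e^{tT/2}y$. The last vector has norm at most $1$. Also, $P[e^{tL}]_MP-[e^{tT}]_M$ is supported in $[0,M)^2$. Hence
$$
\langle e^{tL}y',y'\rangle\ge\langle(e^{tL}-e^{tT})y',y'\rangle\approx\langle(e^{tL}-e^{tT})y,y\rangle\ge3\rho^2 .
$$

Let $n\ge5M$ and $G=e^{tA_n[f]}$. Let $\mathbf u\in\mathbb C^n$ have the entries of $y'$, and let $\mathbf v$ be $\mathbf u$ shifted by $M$ places. By Lemma 2.1, $\mathbf u^*G\mathbf u\approx\langle e^{tT}y',y'\rangle$ and $\mathbf v^*G\mathbf v\approx\langle e^{tL}y',y'\rangle$. Therefore
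$$
\mathbf u^*G\mathbf u<2,\qquad \mathbf v^*G\mathbf v>2\rho^2. \tag{3}
$$

Suppose that there are fewer than $N$ outliers. We can then choose $y\neq0$ such that $\mathbf u$ is $H_n$-orthogonal to the eigenvectors of $H_n^{-1}G$ with eigenvalues below $1/\rho$, and $\mathbf v$ is $H_n$-orthogonal to those with eigenvalues above $\rho$. Since $H_n$ is Toeplitz,
$$
\mathbf v^*G\mathbf v\le\rho\,\mathbf v^*H_n\mathbf v=\rho\,\mathbf u^*H_n\mathbf u\le\rho^2\,\mathbf u^*G\mathbf u .
$$
This contradicts (3). ∎

## 3. Preliminaries on singular values

Let $J$ be an arc and $\Delta$ a set of real numbers separated from $f(J)$. The exponent $2$ will come from the fact that the singular values of $\chi_J\Pi_T(\Delta)$ decay like $e^{-c\sqrt k}$ in the worst case. In this section we prove the upper estimate and prepare the lower one.

Let $K_z(\zeta)=(1-\bar z\zeta)^{-1}$ be the reproducing kernel of $\mathbb H^2$, and put $h_z(\theta)=(e^{i\theta}+z)/(e^{i\theta}-z)$.

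**Lemma 3.1** ([12, Proposition 2.3]). *If $T$ is the Toeplitz operator with a bounded real symbol $f$, then for $|z|,|w|<1$ and $\lambda\notin\mathbb R$,*
$$
\langle(T-\lambda)^{-1}K_w,K_z\rangle=\frac1{1-z\bar w}\exp\Big(-\frac1{4\pi}\int_{-\pi}^{\pi}(h_z+\overline{h_w})\log(f-\lambda)\,d\theta\Big),
$$
*with the principal branch of the logarithm.*

**Lemma 3.2.** *Let $f\in\mathcal B^\alpha$, let $J$ be an arc with centre $x_J$ and length $h\le\pi/4$, and let $\Delta=\{\lambda\in\mathbb R:|\lambda-f(x_J)|\ge8h^\alpha\}$. Then*
$$
\sigma_{2m^2+1}\big(\chi_J\Pi_B(\Delta)\big)\le C2^{-m},\qquad m=0,1,\dots,
$$
*where $C$ depends only on $\alpha$.*

*Proof.* The conjugation $y\mapsto e^{-i\theta}\bar y$ commutes with $L$ and $\chi_J$, and exchanges $\mathbb H^2$ with its orthogonal complement. It is thus enough to prove $\sigma_{m^2+1}(\chi_J\Pi_T(\Delta))\le C2^{-m}$.

Assume $x_J=0$ and $f(0)=0$, and put $d=h^\alpha$. Let $g$ equal $f$ on $[-2h,2h]$ and $0$ elsewhere, so that $|g|\le2d$. Let $T_1$ be the Toeplitz operator with symbol $f-g$. For $|\xi|\le1/(4d)$, define
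$$
F(z,\xi)=\exp\Big(-\frac1{4\pi}\int_{-2h}^{2h}h_z\log(1-\xi g)\,d\theta\Big)=\sum_{q\ge0}F_q(z)\xi^q .
$$

We first bound $F$ at $z=re^{ix}$, where $x\in J$ and $0\le r<1$. On $[-2h,2h]$ the logarithm is bounded by $1$ and has Hölder constant at most $1/d$. Subtract its value at $x$. The remaining integral is at most $Cd^{-1}\int_{-2h}^{2h}|\theta-x|^{\alpha-1}d\theta\le C$. The integral of $h_z$ itself is bounded, since the distances from $z$ to $e^{2ih}$ and $e^{-2ih}$ are comparable. Hence $|F|\le C$, and Cauchy's estimate gives
$$
|F_q(z)|\le C(4d)^q. \tag{4}
$$
The radial limits of $F_q$ on $J$ exist because the density is Hölder continuous there.

Lemma 3.1 gives, for non-real $\lambda$ with $|\lambda|>4d$,
$$
\langle(T-\lambda)^{-1}K_w,K_z\rangle=F(z,1/\lambda)\,\overline{F(w,1/\bar\lambda)}\,\langle(T_1-\lambda)^{-1}K_w,K_z\rangle .
$$
The scalar factor is holomorphic in $|\lambda|>4d$. By Stieltjes inversion, the corresponding spectral measures differ on $\Delta$ by the same factor. It follows that
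$$
\Pi_T(\Delta)K_w\longmapsto\sum_q\overline{F_q(w)}\,T_1^{-q}\Pi_{T_1}(\Delta)K_w
$$
preserves inner products. It extends to an isometry $\mathcal J$ from the range of $\Pi_T(\Delta)$ into that of $\Pi_{T_1}(\Delta)$, on which $T_1$ is invertible. Every unit vector $y$ in the former range thus satisfies
$$
y(z)=\sum_qF_q(z)y_q(z),\qquad y_q=T_1^{-q}\mathcal Jy,\qquad\|y_q\|\le(8d)^{-q}. \tag{5}
$$
By (4), the terms with $q\ge m$ contribute at most $C2^{-m}$ in $L^2(J)$.

For the remaining terms we use $y_q=T_1y_{q+1}$, that is,
$$
y_q(z)=\frac1{2\pi}\int_{2h\le|\theta|\le\pi}\frac{f(\theta)\,y_{q+1}(e^{i\theta})\,e^{i\theta}}{e^{i\theta}-z}\,d\theta .
$$
For $z$ on the arc $J$, the Taylor polynomial of degree $m-1$ of $(e^{i\theta}-z)^{-1}$ about $z=1$ has error at most $C2^{-m}h\theta^{-2}$. Since $|f(\theta)|\le|\theta|^\alpha$, the function $y_q$ differs on $J$ from a polynomial of degree less than $m$ by at most
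$$
C2^{-m}h\Big(\int_{2h}^\pi\theta^{2\alpha-4}d\theta\Big)^{1/2}\|y_{q+1}\|\le C2^{-m}h^{-1/2}(8d)^{-q}.
$$
Together with (4) and (5), this places $\chi_Jy$ within $C2^{-m}$ of the span of the $m^2$ functions $\chi_Jz^pF_q$, $0\le p,q<m$. ∎

For the lower estimate we use the lacunary series
$$
W(x)=\sum_{k\ge1}e^{-\ell_k}e^{in_kx},\qquad\ell_k=2^{k^2},\qquad n_k=(k!\,\ell_k)^2 .
$$
It is holomorphic in the upper half-plane and continuous on its closure, where $|W|<1/2$. For $s>2$ we have $n_k^{1/s}=o(\ell_k)$, so its real and imaginary parts on $\mathbb R$ belong to $\mathcal G^s$.

Fix $\delta>0$ and let $D=\{(x,w)\in\mathbb C^2:|x|<\delta,\ |w|<1\}$. The following lemma is a quantitative form of the phenomenon in [13, 14].

**Lemma 3.3.** *There are $C$ and $\gamma\in(0,1)$, depending only on $\delta$, such that every holomorphic $g$ on $D$ with $|g|\le1$ satisfies*
$$
\sup_{D/2}|g|\le C\,\|g(x,W(x))\|_{L^2(-\delta,\delta)}^{\gamma}.
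$$

*Proof.* Assume $g\not\equiv0$. Let $W_k$ be the $k$-th partial sum of $W$, and let $\tau_k=\ell_{k-1}/(2n_{k-1})$. If $|\operatorname{Im}x|\le\tau_k$, then
$$
|W_{k-1}(x)|+e^{-\ell_k}\le\sum_je^{-\ell_j/2}<\tfrac12 .
$$
Put $r_k=\delta/2-\sum_{j\ge k}\tau_j$, and fix $k_0\ge6$ with $r_{k_0}\ge\tau_{k_0}$. For $k\ge k_0$, let
$$
M_k=\max\{|g(x,W_{k-1}(x)+w)|:\ x\in[-r_k,r_k],\ |w|\le e^{-\ell_k}\}.
$$
We claim that
$$
M_k\le M_{k+1}^{\,1-32/k^2}. \tag{6}
$$

By the maximum principle, $M_k$ is attained at some $x_0$ and $w_0=e^{-\ell_k+i\phi}$. Consider $g_1(x)=g(x,W_{k-1}(x)+w_0)$ on the disc $|x-x_0|\le\tau_k$. Let $\xi=e^{\ell_k-\ell_{k+1}}$ and
$$
X=\{x\in\mathbb R:|e^{in_kx}-e^{i\phi}|\le\xi\}.
$$
At points of $X$ in the disc we have $|g_1|\le M_{k+1}$.

Let $G_0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, and put
$$
G(x)=G_0\Big(\frac2\xi\sin\frac{n_kx-\phi}2\Big),\qquad
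\Omega(x)=\frac{\operatorname{Re}\,(x-x_0)^2}{\tau_k^2}+\frac{4G(x)}{n_k\tau_k}.
$$
The function $\Omega$ is continuous, harmonic off $X$, and non-negative on $X$. Since $G_0$ is non-decreasing along rays and $G_0(\sin\zeta)=|\operatorname{Im}\zeta|$, we have $G(x)\ge n_k|\operatorname{Im}x|/2$. At $x=x_0+\tau_ke^{i\psi}$ this gives $\Omega\ge\cos2\psi+2|\sin\psi|\ge1$.

The maximum principle now yields $\log|g_1|\le(1-\Omega)\log M_{k+1}$ on the disc. Moreover $G(x_0)\le\log(4/\xi)\le\ell_{k+1}$, so
$$
\Omega(x_0)\le\frac{8\,\ell_{k+1}n_{k-1}}{\ell_{k-1}n_k}=\frac{32}{k^2}.
$$
This proves (6).

Let $M_\infty$ be the maximum of $|g(x,W(x))|$ on $[-\delta/2,\delta/2]$. Then $\limsup M_k\le M_\infty$. As $\prod_{k\ge6}(1-32/k^2)>0$, iterating (6) gives $M_{k_0}\le M_\infty^c$.

Apply the two-constants theorem in $x$ to $g(x,W_{k_0-1}(x)+w)$ on the disc $|x|<\tau_{k_0}$. It gives $|g|\le M_\infty^c$ on a fixed open subset of $D$. The three-circles theorem, applied along a chain of balls, extends this to $D/2$ with a smaller $c$. Finally, $g(x,W(x))$ has a Lipschitz constant on $[-\delta/2,\delta/2]$ that is independent of $g$. Hence $M_\infty\le C\|g(x,W(x))\|_{L^2(-\delta,\delta)}^{2/3}$. ∎

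Lemma 3.3 allows us to treat $x$ and $W(x)$ as independent variables. Below, a kernel and its integral operator on $L^2(-\delta,\delta)$ are denoted by the same letter.

**Lemma 3.4.** *Let $\mathcal K$ be bounded and holomorphic on $D\times D$. Suppose that near the origin*
$$
\mathcal K(x,w;\lambda,v)=\frac{b(x,\lambda)\,b_1(\lambda,v)}{(\mu(x,w)-\lambda)\,(\zeta(\lambda,v)-e^{ix})},
$$
*where $b,b_1,\mu,\zeta$ are holomorphic and none of $b,\ b_1,\ \mu,\ \zeta-1,\ \partial_w\mu,\ \partial_v\zeta$ vanishes at the origin. Then $k(x,\lambda)=\mathcal K(x,W(x);\lambda,W(-\lambda))$ satisfies $\sigma_{m^2}(k)\ge e^{-Cm}$ for all $m\ge1$.*

*Proof.* Let $z=e^{ix}$, and let $\mu_0,\zeta_0$ be the values of $\mu,\zeta$ at the origin. Put
$$
Z=\frac{z-1}{z-\zeta_0},\qquad U=\frac{\mu-\mu_0}{\mu},\qquad V=\frac{\zeta-\zeta_0}{\zeta-1},\qquad Y=\frac{\lambda}{\lambda-\mu_0}.
$$
Then $(Z,U)$ and $(V,Y)$ are local coordinates at the origin of the two copies of $D$, and
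$$
1-UY=\frac{\mu_0(\lambda-\mu)}{\mu(\lambda-\mu_0)},\qquad1-ZV=\frac{(\zeta-z)(1-\zeta_0)}{(z-\zeta_0)(\zeta-1)}.
$$
Consequently
$$
\mathcal K=c_1(Z,U)\,c_2(V,Y)\,\frac{\sum_{j,l\ge0}\beta_{jl}Z^jY^l}{(1-UY)(1-ZV)},
$$
where $\beta_{00}=1$ and $c_1,c_2$ do not vanish near the origin. Fix a small $r\in(0,1)$ with $\sum_{(j,l)\ne(0,0)}|\beta_{jl}|r^{j+l}\le1/2$.

For $g\in H^\infty(D)$, let $\Sigma_1g\in\ell^2$ consist of the coefficients of $Z^pU^q$ in $g/c_1$, multiplied by $r^{p+q}$. Define $\Sigma_2$ in the same way using $(V,Y)$ and $c_2$. For small $r$, Parseval's identity gives $\|\Sigma_jg\|\le C\sup_{D/2}|g|$.

The matrix $\mathcal M=(\Sigma_1\otimes\Sigma_2)\mathcal K$ has, at the position of $Z^pU^qV^{p'}Y^{q'}$, the entry
$$
r^{2q}\,\big(\beta_{p-p',\,q'-q}\,r^{(p-p')+(q'-q)}\big)\,r^{2p'},
$$
where $\beta_{jl}=0$ if an index is negative. On the indices $0\le p,q,p',q'<m$, the middle factor differs from the identity by a matrix of norm at most $1/2$. Therefore
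$$
\sigma_{m^2}(\mathcal M)\ge\tfrac12r^{4m}. \tag{7}
$$

Let $\Gamma_1g=g(x,W(x))$ and $\Gamma_2g=g(\lambda,W(-\lambda))$. Lemma 3.3, with a reflection when $j=2$, gives $\|\Sigma_jg\|\le C\|\Gamma_jg\|^\gamma\|g\|_\infty^{1-\gamma}$. By the min–max principle, every bounded linear map $\mathcal Y$ from a Hilbert space into $H^\infty(D)$ satisfies
$$
\sigma_N(\Sigma_j\mathcal Y)\le C\,\|\mathcal Y\|^{1-\gamma}\,\sigma_N(\Gamma_j\mathcal Y)^\gamma .
$$
We apply this to
$$
\mathcal Y_1\varphi=\int_{-\delta}^\delta\mathcal K(\,\cdot\,;\lambda,W(-\lambda))\varphi(\lambda)\,d\lambda,\qquad
\mathcal Y_2\mathbf a=\sum_{p,q}\mathbf a_{pq}(\Sigma_1\mathcal K)_{pq}.
$$
Here $\Gamma_1\mathcal Y_1=k$, the operator $\Gamma_2\mathcal Y_2$ is the transpose of $\Sigma_1\mathcal Y_1$, and $\Sigma_2\mathcal Y_2$ is the transpose of $\mathcal M$. Hence $\sigma_N(\mathcal M)\le C\sigma_N(k)^{\gamma^2}$, and (7) completes the proof. ∎

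The kernel of Lemma 3.4 will arise at a complex value of a parameter. The last lemma carries the estimate to real values.

**Lemma 3.5.** *Let $k_\omega$, $|\omega|<3$, be a bounded holomorphic family of compact operators such that $\sigma_{m^2}(k_i)\ge e^{-Cm}$ for all $m\ge1$. Then, with constants independent of $m,\nu\ge1$,*
$$
\operatorname{meas}\{\omega\in[-1,1]:\sigma_{m^2}(k_\omega)<e^{-\nu m}\}\le Ce^{-c\nu}.
$$

*Proof.* After scaling, $\|k_\omega\|\le1$. The product $\sigma_1\cdots\sigma_{4m^2}$ is the norm of an exterior power. Hence
$$
\psi(\omega)=-m^{-3}\sum_{j\le4m^2}\log\sigma_j(k_\omega)
$$
is non-negative and superharmonic. It satisfies $\psi(i)\le C$ and $\psi(\omega)\ge-m^{-1}\log\sigma_{m^2}(k_\omega)$.

By the Riesz decomposition, $\psi$ is the sum of a non-negative harmonic function and a Green potential. For $\omega\in[-1,1]$, the Green function of the disc of radius $3$ satisfies
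$$
G(\omega,\xi)\le C\,G(i,\xi)\log\frac{12}{|\omega-\xi|}.
$$
This is immediate for $|\xi|\le2$ and follows from Harnack's inequality for $|\xi|>2$. Harnack's inequality also bounds the harmonic part. There is thus a probability measure $\mu$ such that
$$
\psi(\omega)\le C+C\int\log\frac{12}{|\omega-\xi|}\,d\mu(\xi),\qquad\omega\in[-1,1].
$$
Jensen's inequality and the integrability of $|\omega-\xi|^{-1/2}$ give $\int_{-1}^1e^{c\psi}d\omega\le C$. The result follows from Markov's inequality. ∎

## 4. Spectra of the preconditioned matrices

### 4.1. Spectra of $(e^{tc_n[f]})^{-1}e^{tA_n[f]}$

We first replace the exponential rank bound by a polynomial one.

**Theorem 4.1.** *Let $0<\alpha\le1$, $f\in\mathcal B^\alpha$, $0<\epsilon<1$ and $t\ge1$. For all sufficiently large $n$, the decomposition (1) holds with*
$$
\operatorname{rank}R_n\le C(\alpha,\epsilon)\cdot\begin{cases}t^2,&\alpha>1/2,\\ t^2\log(2t),&\alpha=1/2,\\ t^{1/\alpha},&\alpha<1/2.\end{cases}
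$$

*Proof.* By Lemma 2.2 it is enough to decompose $e^{-tL}e^{tB}$.

For $j\ge3$, let $\mathcal D_j$ be the partition of the circle into $2^j$ dyadic arcs, and let $d_j=(2\pi2^{-j})^\alpha$. For $J\in\mathcal D_j$ with centre $x_J$, choose $c_J\in d_j\mathbb Z$ with $|c_J-f(x_J)|\le d_j$. Put
$$
\Delta_J=[c_J-\kappa d_j,\ c_J+\kappa d_j],\qquad\kappa=\frac9{2^\alpha-1}.
$$
If $\hat J$ is the parent of $J$, then $|c_J-c_{\hat J}|\le4d_j$, so $\Delta_J\subset\Delta_{\hat J}$. For $J\in\mathcal D_3$, the interval $\Delta_J$ contains the range of $f$ and hence the spectrum of $B$. Telescoping gives, for any $l\ge4$,
$$
I=\sum_{j=4}^l\sum_{J\in\mathcal D_j}\underbrace{\chi_J\Pi_B(\Delta_{\hat J}\setminus\Delta_J)}_{Y_J}+\underbrace{\sum_{J\in\mathcal D_l}\chi_J\Pi_B(\Delta_J)}_{Y_*}.
$$
We apply the linear map $\mathcal T(Y)=e^{-tL}Ye^{tB}-Y$ to this identity. On the left we obtain $e^{-tL}e^{tB}-I$.

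We first show that $\mathcal T(Y_*)$ has small norm. Group the arcs of $\mathcal D_l$ according to the value of $c_J$. Since $|f-c_J|\le2d_l$ on $J$, each group contributes an operator of norm at most $e^{(\kappa+2)td_l}-1$. These operators have orthogonal ranges, and each real number lies in the intervals of at most $2\kappa+1$ groups. Hence
$$
\|\mathcal T(Y_*)\|\le\sqrt{2\kappa+1}\,\big(e^{(\kappa+2)td_l}-1\big).
$$
Take the least $l\ge4$ for which this is at most $\epsilon/4$. Then $2^l\le Ct^{1/\alpha}$.

For $J\in\mathcal D_j$ we next write
$$
e^{-tL}Y_Je^{tB}=\big(e^{-t(L-c_{\hat J})}\chi_J\big)\,Y_J\,\big(e^{t(B-c_{\hat J})}\Pi_B(\Delta_{\hat J})\big).
$$
The outer factors have norms at most $e^{Ctd_j}$. As $\kappa\ge9$, Lemma 3.2 applies to $Y_J$. It shows that $Y_J$ is within $C2^{-m/2}$, in the Hilbert–Schmidt norm, of an operator of rank at most $2m^2$. Taking $m$ of order $1+td_j$, we obtain
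$$
\mathcal T(Y_J)=R_J+E_J,\qquad\operatorname{rank}R_J\le C(1+td_j)^2,\qquad\|E_J\|_{\rm HS}\le1,
$$
where $E_J$ has its range in $L^2(J)$.

For fixed $j$ these ranges are orthogonal. The sum of all the $E_J$ therefore has Hilbert–Schmidt norm at most $\sum_{j\le l}2^{j/2}\le C2^{l/2}$. In the operator norm, it is within $\epsilon/4$ of an operator of rank at most $C2^l\epsilon^{-2}$.

Altogether, $e^{-tL}e^{tB}-I$ is within $\epsilon/2$ of an operator of rank at most
$$
C2^l+Ct^2\sum_{j\le l}2^{(1-2\alpha)j}.
$$
This gives the three bounds. ∎

For very smooth functions, the band structure alone gives a better bound.

**Theorem 4.2.** *Let $f\in\mathcal G^s$, $0<\epsilon<1$ and $t\ge1$. For all sufficiently large $n$, the decomposition (1) holds with $\operatorname{rank}R_n\le C(f,s)\,(t+\log(1/\epsilon))^s$.*

*Proof.* The operator $e^{-tL}([e^{tB}]_M-[e^{tL}]_M)$ has rank at most $2M$. By Lemma 2.1, it differs from $e^{-tL}e^{tB}-I$ by at most $2\exp(2t\|f\|_{s,b}-bM^{1/s})$. Now apply Lemma 2.2. ∎

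### 4.2. Spectra of $H_n^{-1}e^{tA_n[f]}$

We now come to the main result. For $f\in\bigcap_{s>2}\mathcal G^s$, consider the statement
$$
\mathcal N\big(H_n^{-1}e^{tA_n[f]};e^{ct}\big)\ge N\quad
\begin{array}{l}\text{for all }s>2,\text{ all }n\ge C(f,s)t^s\\ \text{and all HPD Toeplitz matrices }H_n.\end{array} \tag{8}
$$
The matrix $H_n$ may depend on $f$, $t$ and $n$ in any way.

**Theorem 4.3.** *Let $f_0$ be real analytic with exactly one global minimum point per period, for example $f_0=\cos\theta$. Let $\mathcal O$ be a neighbourhood of $f_0$ in the space of real $2\pi$-periodic $C^\infty$ functions. There is $c>0$ with the following properties.*

*(a) For every sufficiently large $t$, some $f\in\mathcal O\cap\bigcap_{s>2}\mathcal G^s$ satisfies (8) with $N=ct^2$.*

*(b) A single $f\in\mathcal O\cap\bigcap_{s>2}\mathcal G^s$ satisfies (8) with $N=ct^2$ for an unbounded set of $t$, and with $N=ct^2/(\log\log t)^2$ for all sufficiently large $t$.*

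*Proof.* We perturb the graph of $f_0$ vertically in one place and horizontally in another. The two perturbations will supply the two extra variables of Lemma 3.4.

*Step 1: the generating functions.* Translating $\theta$ and adding a constant to $f$ do not affect (8). By choosing a level slightly above the minimum, we may assume that
$$
\{\theta\in[0,2\pi]:f_0(\theta)\le0\}=[\theta_1,\theta_2]\subset(0,2\pi),\qquad f_0'(\theta_1)<0<f_0'(\theta_2).
$$
Put $\mu_0=f_0(0)>0$. Let $\vartheta_j$ be the holomorphic local inverse of $f_0$ with $\vartheta_j(0)=\theta_j$. In what follows we take first $\delta>0$, and then $\eta>0$, sufficiently small.

Let $\chi$ be a real cut-off function of Gevrey order $2$ that is supported in $(-3\delta,3\delta)$ and equals $1$ on $[-2\delta,2\delta]$. For complex $|\omega|<3$ and real $x$, put
$$
u_\omega(x)=\eta\,\chi(x)\big(\operatorname{Re}W(x)+\omega\operatorname{Im}W(x)\big),\qquad v_\omega(x)=u_\omega(-x).
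$$
For $\omega\in[-1,1]$, define a real periodic function $f_\omega$ as follows:

- on $[-3\delta,3\delta]$ it equals $f_0+u_\omega$;
- on $\vartheta_2([-3\delta,3\delta])$ it is the inverse of the increasing function $\vartheta_2+v_\omega$;
- elsewhere it equals $f_0$.

(The symbol $f_0$ continues to denote the unperturbed function.) Gevrey classes are stable under products and under taking inverse functions [16], so $f_\omega\in\mathcal G^s$ for all $s>2$. For small $\eta$, every $f_\omega$ lies in $\mathcal O$ and satisfies
$$
f_\omega\ge\delta+\mu_0/2\quad\text{on }(-\delta,\delta). \tag{9}
$$
For real $|\lambda|\le\delta$, the set $\{f_\omega<\lambda\}$ is the arc from $\zeta_1=e^{i\vartheta_1(\lambda)}$ to $\zeta_2=e^{i(\vartheta_2(\lambda)+v_\omega(\lambda))}$.

*Step 2: a spectral density.* Let $T$ and $L$ have the symbol $f_\omega$. Lemma 3.1 with $w=0$ gives
$$
\Phi_\omega(z,\lambda):=\big((T-\lambda)^{-1}1\big)(z)=\exp\Big(-\frac1{2\pi i}\int\log(f_\omega(\theta)-\lambda)\,\frac{de^{i\theta}}{e^{i\theta}-z}\Big), \tag{10}
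$$
where the integral is over a period. For $|z|<1$ and real $|\lambda|\le\delta$, this function is continuous up to the real axis from both sides, because $f_\omega-\lambda$ has only simple zeros. The logarithm jumps by $-2\pi i$ on $\{f_\omega<\lambda\}$. Hence
$$
\frac{\Phi_\omega(z,\lambda+i0)}{\Phi_\omega(z,\lambda-i0)}=\frac{\zeta_2-z}{\zeta_1-z}.
$$
For bounded $\varphi$ vanishing outside $(-\delta,\delta)$, Stone's formula now yields
$$
(\varphi(T)1)(z)=\int_{-\delta}^\delta\kappa_\omega(z,\lambda)\varphi(\lambda)\,d\lambda,\qquad
\kappa_\omega(z,\lambda)=\frac{\Phi_\omega(z,\lambda+i0)}{2\pi i}\,\frac{\zeta_2-\zeta_1}{\zeta_2-z}. \tag{11}
$$

*Step 3: continuation in $\omega$.* Let $\Psi$ be the expression (10) for the unperturbed function $f_0$. Then $\Psi(e^{ix},\lambda)$ continues from $\operatorname{Im}x>0$, $\operatorname{Im}\lambda>0$ to a holomorphic function without zeros near $(0,0)$. To see this, move the path of integration into the lower half-plane near $\theta=0$, and to the side where $\operatorname{Im}f_0<0$ near $\theta_1$ and $\theta_2$. On the new path use arguments in $(-3\pi/2,\pi/2)$. We take $\delta$ so small that the continuation exists for $|x|,|\lambda|<2\delta$.

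Let $z=re^{ix}$ with $0\le r<1$ and real $|x|<2\delta$, and let $|\lambda|<2\delta$ with $\operatorname{Im}\lambda>0$. Then $\Phi_\omega=\Psi\,e^{\mathcal U_\omega+\mathcal V_\omega}$, where
$$
\mathcal U_\omega=-\frac1{2\pi i}\int_{-3\delta}^{3\delta}\log\Big(1+\frac{u_\omega(\theta)}{f_0(\theta)-\lambda}\Big)\frac{de^{i\theta}}{e^{i\theta}-z},
$$
$$
\mathcal V_\omega=\frac1{2\pi i}\int_{-3\delta}^{3\delta}\log\Big(\frac{e^{i(\vartheta_2(\xi)+v_\omega(\xi))}-z}{e^{i\vartheta_2(\xi)}-z}\Big)\frac{d\xi}{\xi-\lambda}.
$$
The second formula follows by taking the value $\xi$ of the symbol as the variable on the second perturbed arc and integrating by parts.

Both formulas make sense for complex $|\omega|<3$, as the arguments of the logarithms are close to $1$. They are Cauchy integrals of compactly supported densities that are uniformly bounded in $C^1$. They are therefore uniformly bounded and have boundary values at $r=1$ and $\operatorname{Im}\lambda=0$. These values are holomorphic in $\omega$, and so is $\zeta_2$. Thus
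$$
k_\omega(x,\lambda)=\kappa_\omega(e^{ix},\lambda),\qquad x,\lambda\in(-\delta,\delta),
$$
extends to a bounded holomorphic family of Hilbert–Schmidt operators on $|\omega|<3$. Also, $\kappa_\omega(0,\lambda)$ is uniformly bounded.

*Step 4: the value $\omega=i$.* On $[-2\delta,2\delta]$ we have $u_i(\theta)=\eta W(\theta)$, which continues to the upper half-plane, and $v_i(\xi)=\eta W(-\xi)$, which continues to the lower half-plane.

In $\mathcal U_i$, replace this segment by the upper semicircle. For $z=e^{ix}$ with $x$ in the upper half-disc, the residue at $\theta=x$ gives
$$
\mathcal U_i=-\log\Big(1+\frac{\eta W(x)}{f_0(x)-\lambda}\Big)+\big(\text{a holomorphic function on }|x|,|\lambda|<2\delta\big).
$$
In $\mathcal V_i$, replace the segment by the lower semicircle. No pole is crossed, so $\mathcal V_i$ is holomorphic on the same bidisc.

By (11), we obtain $k_i(x,\lambda)=\mathcal K(x,W(x);\lambda,W(-\lambda))$ with
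$$
\mathcal K(x,w;\lambda,v)=\frac{b(x,\lambda)\,(\zeta-e^{i\vartheta_1(\lambda)})}{(\mu-\lambda)(\zeta-e^{ix})},\qquad\mu=f_0(x)+\eta w,\qquad\zeta=e^{i(\vartheta_2(\lambda)+\eta v)}.
$$
Here $b$ is holomorphic and has no zeros for $|x|,|\lambda|<2\delta$. For small $\delta$ and $\eta$, the denominator is bounded away from $0$ on $D\times D$. All the hypotheses of Lemma 3.4 hold, so $\sigma_{m^2}(k_i)\ge e^{-Cm}$. By Lemma 3.5,
$$
\sigma_{m^2}(k_\omega)\ge e^{-\nu m} \tag{12}
$$
for all $\omega\in[-1,1]$ outside a set of measure at most $Ce^{-c\nu}$.

*Step 5: counting outliers.* Suppose that a real $\omega\in[-1,1]$ satisfies (12). We have
$$
\|\varphi(T)1\|^2=\int|\varphi(\lambda)|^2\kappa_\omega(0,\lambda)\,d\lambda\le C\|\varphi\|^2 .
$$
Hence (11) extends to $\varphi\in L^2(-\delta,\delta)$, and the restriction of $\varphi(T)1$ to the arc $(-\delta,\delta)$ is $k_\omega\varphi$. By (12), there is an $m^2$-dimensional space of vectors $y=\varphi(T)1$ with
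$$
\|\chi_{(-\delta,\delta)}y\|\ge ce^{-\nu m}\|y\|.
$$
These vectors lie in the range of $\Pi_T((-\delta,\delta))$, so $\langle e^{tT}y,y\rangle\le e^{t\delta}\|y\|^2$. Using (9), we get
$$
\langle e^{tL}y,y\rangle\ge c\,e^{\mu_0t/2-2\nu m}\langle e^{tT}y,y\rangle .
$$
If $t$ is large and $\nu m\le\mu_0t/8$, Lemma 2.3 applies with $\rho=e^{\mu_0t/10}$. Thus $f_\omega$ satisfies (8) with $N=m^2$.

Fix $\nu_0$ such that the exceptional set in (12) has measure at most $1$. Taking $m=\lfloor\mu_0t/(8\nu_0)\rfloor$ proves (a).

For (b), the set of $\omega$ that satisfy (12) with $\nu=\nu_0$ for infinitely many $m$ has measure at least $1$. By the Borel–Cantelli lemma, almost every $\omega$ satisfies (12) with $m=2^j$ and $\nu=C\log j$ for all large $j$. Choose $\omega$ with both properties. The first gives $N=ct^2$ at the points $t=8\nu_0m/\mu_0$. For the second, take the largest $j$ with $C2^j\log j\le\mu_0t/8$. Then $2^j\ge ct/\log\log t$, and the result follows. ∎

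**Remark.** Trigonometric polynomials with one global minimum point are dense in $C^\infty$, so the functions in (b) are dense as well. By Theorem 4.2 and (2), no such function belongs to $\mathcal G^s$ with $s<2$. The Gevrey index $2$ is therefore the threshold for quadratic growth. The same index appears in the theorem of [15] that graphs of Gevrey functions of order less than $2$ are pluripolar.

Combining Theorems 4.1 and 4.3 identifies the worst case.

**Corollary 4.4.** *Let $\rho>1$ and $0<\alpha\le1$ with $\alpha\ne1/2$. As $t\to\infty$, both*
$$
\sup_{f\in\mathcal B^\alpha}\ \limsup_{n\to\infty}\ \mathcal N\big((e^{tc_n[f]})^{-1}e^{tA_n[f]};\rho\big)
\quad\text{and}\quad
\sup_{f\in\mathcal B^\alpha}\ \liminf_{n\to\infty}\ \min_{H_n}\ \mathcal N\big(H_n^{-1}e^{tA_n[f]};\rho\big)
$$
*lie between two positive multiples of $t^{\max(2,1/\alpha)}$. The minimum is over all HPD Toeplitz matrices.*

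*Proof.* The second quantity is at most the first. The upper bound follows from Theorem 4.1 at time $t/2$ and (2).

Every periodic $f$ with $\|f'\|_\infty\le1/\pi$ belongs to $\mathcal B^\alpha$. Theorem 4.3(a) with $f_0=\frac14\cos\theta$ thus gives the lower bound $ct^2$.

For the lower bound $ct^{1/\alpha}$, first let $T$ and $L$ have the symbol $\cos\theta$. Take $y\neq0$ in the range of $\Pi_T([-1,0])$. Then $\langle e^{\tau T}y,y\rangle\le\|y\|^2$ for $\tau\ge0$. On the other hand, $\langle e^{\tau L}y,y\rangle\to\infty$, because a non-zero function in $\mathbb H^2$ cannot vanish on an arc. The ratio of the two forms therefore exceeds $4\rho^2$ for all $\tau\ge\tau_0$.

Now take $f=\frac14d^{-\alpha}\cos d\theta\in\mathcal B^\alpha$ with $d=\lfloor(t/(4\tau_0))^{1/\alpha}\rfloor$. Sorting indices modulo $d$ splits its Toeplitz and Laurent operators into $d$ copies of $\frac14d^{-\alpha}T$ and $\frac14d^{-\alpha}L$. Lemma 2.3 applies with $N=d$. ∎

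We finally show that linear growth is unavoidable for circulants. With Theorem 4.2 and (2), this gives the exact order $t$ for every non-constant real analytic $f$.

**Theorem 4.5.** *Let $f$ be real, continuous and non-constant. There is $c>0$ such that, for all large $t$ and all $n$ sufficiently large in terms of $t$, every HPD circulant $H_n$ satisfies*
$$
\mathcal N\big(H_n^{-1}e^{tA_n[f]};e^{ct}\big)\ge ct .
$$

*Proof.* Choose closed arcs $J_\pm$ with $a=\min_{J_+}f-\max_{J_-}f>0$. For $y\in\mathbb H^2$ with $\|y\|\le1$, the subharmonicity of $\log|y|$ and Jensen's inequality give
$$
\|P_Ny\|\le2^N\sup_{|z|\le1/2}|y(z)|\le C2^N\|\chi_{J_\pm}y\|^{\gamma} \tag{13}
$$
for some $\gamma>0$.

Let $p$ be a polynomial in $z$ of degree less than $N$ with $\|p\|=1$, and put $u=\chi_{J_-}p$. By (13), $\|u\|\ge e^{-CN}$. Since $\|P_Nu\|\ge\langle u,p\rangle=\|u\|^2$, applying (13) to $Pu$ gives $\|\chi_{J_+}Pu\|\ge e^{-CN}\|u\|$. Take $N$ to be the integer part of a small multiple of $t$. Then
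$$
\langle e^{tL}Pu,Pu\rangle>e^{at/2}\langle e^{tL}u,u\rangle \tag{14}
$$
for all non-zero $u$ in an $N$-dimensional space. After a small perturbation, we may assume that this space consists of finitely supported sequences.

Let $\mathbf u,\mathbf u_+\in\mathbb C^n$ be $u,Pu$ with indices read modulo $n$, and let $Z$ be the cyclic shift by $\lfloor n/2\rfloor$. Write $q(\mathbf v)=\mathbf v^*e^{tA_n[f]}\mathbf v$. Approximating as in Lemma 2.2, we find that
$$
q(\mathbf u)\to\langle e^{tB}u,u\rangle,\qquad q(Z\mathbf u)\to\langle e^{tL}u,u\rangle
$$
as $n\to\infty$, and likewise for $\mathbf u_+$ and $Pu$. The convergence is uniform on the unit sphere of our space.

Let $\rho=e^{at/10}$, and suppose that there are fewer than $N/2$ outliers. We have $Z^*H_nZ=H_n$. Imposing the orthogonality conditions of Lemma 2.3 twice gives $u\ne0$ with
$$
q(Z\mathbf u_+)\le\rho^2q(\mathbf u_+),\qquad q(\mathbf u)\le\rho^2q(Z\mathbf u).
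$$
Since $P$ commutes with $B$, we also have $\langle e^{tB}Pu,Pu\rangle\le\langle e^{tB}u,u\rangle$. Hence $\langle e^{tL}Pu,Pu\rangle\le(\rho^4+o(1))\langle e^{tL}u,u\rangle$, which contradicts (14) for large $n$. ∎

**Remark.** We have not determined whether the logarithm in Theorem 4.1 is needed at $\alpha=1/2$, whether the factor $(\log\log t)^2$ in Theorem 4.3(b) can be removed, or what happens in $\mathcal G^2$ itself. Our lower bounds count eigenvalues, and we do not deduce iteration counts from them.

## 5. Extension to related matrices

The matrix sine and cosine are also treated in [1]. Our estimates carry over to them for purely imaginary generating functions $itf$ with $f\ge1$. Indeed,
$$
\cos A_n[itf]=\tfrac12e^{tA_n[f]}\big(I_n+e^{-2tA_n[f]}\big),\qquad
\sin A_n[itf]=\tfrac i2e^{tA_n[f]}\big(I_n-e^{-2tA_n[f]}\big).
$$
The last factors are within $e^{-2t}$ of $I_n$, and the same holds with $c_n$ in place of $A_n$. A decomposition of the form (1) for any one of the three functions therefore gives one for the others, with the same rank and with $\epsilon$ increased by $O(e^{-2t})$. The same is true for an arbitrary nonsingular circulant preconditioner, after multiplying it by a scalar. In view of (2), the upper and lower rank bounds of Section 4 hold for these sines and cosines when $t$ is large.

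In contrast, quadratic growth does not occur for the Toeplitz matrix $A_n[e^{tf}]$ when $f$ is smooth.

**Theorem 5.1.** *Let $f$ be real and $C^\infty$, and let $\rho>1$ and $t\ge1$. For all sufficiently large $n$,*
$$
\mathcal N\big((e^{tc_n[f]})^{-1}A_n[e^{tf}];\rho\big)\le C(f,\rho)\,t .
$$

*Proof.* Let $B'=Pe^{tL}P+(I-P)e^{tL}(I-P)$. Let $\tilde f$ be the conjugate function of $f$, and put $g=e^{t(f+i\tilde f)/2}$ and $u=e^{it\tilde f/2}$. The Wiener–Hopf factorisation $e^{tf}=\bar gg$ gives
$$
B'^{-1}=g^{-1}P\bar g^{-1}+\bar g^{-1}(I-P)g^{-1}.
$$
Therefore
$$
\big(e^{-tL/2}B'e^{-tL/2}\big)^{-1}=\bar uPu+u(I-P)\bar u=I+\bar u\,(Pu^2-u^2P)\,\bar u .
$$
By Jackson's theorem, $u^2$ is within $Ct/M$ of a trigonometric polynomial of degree $M$, whose commutator with $P$ has rank at most $2M$. For any fixed $\epsilon>0$, it follows that $e^{-tL/2}B'e^{-tL/2}-I$ is within $\epsilon$ of an operator of rank $O(t)$.

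This operator equals $e^{-tL/2}(B'-e^{tL})e^{-tL/2}$. The approximation used in Lemma 2.2, with $e^{tf}$ replaced by the symbol of $[e^{tL}]_M$, transfers the decomposition to
$$
e^{-tc_n[f]/2}\big(A_n[e^{tf}]-e^{tc_n[f]}\big)e^{-tc_n[f]/2}.
$$
This matrix is Hermitian and is similar to $(e^{tc_n[f]})^{-1}A_n[e^{tf}]-I_n$. The result follows. ∎
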